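# Set estimation under arbitrary densities: the estimable classes of regions and the consistency of a data-driven s-shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded region of $\mathbb R^d$ is to be recovered, in the volume of the symmetric difference, from an i.i.d. sample whose density is positive on the region and zero elsewhere. The s-shape, a union of occupied lattice cells, is known to be consistent when the boundary has zero volume. Unions of balls are known to be consistent when the region is compact. We determine all classes of bounded Borel regions for which one estimator is consistent under every density on every region of the class. They are the classes that satisfy a geometric *tell-tale condition*. On each of them an s-shape is consistent almost surely and in mean, with a cell size chosen from the data by a rule that depends on the class. A class containing all compact regions is estimable exactly when one measure-preserving map represents all its members as preimages of compact sets. For $d\ge2$, no estimator is consistent for all continuous densities whose positivity set is bounded, open and connected.

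*Keywords:* Set estimation; Consistency; s-shape; Distribution-free estimation; Tell-tale condition

## 1. Introduction

A cloud of points carries information about the region from which it was drawn, and recovering that region is a basic step in shape analysis, visualization and the detection of abnormal observations. In such problems the sampling density is seldom known. One therefore wants an estimator that converges to the region whatever the density on it may be.

Ray Chaudhuri, Basu, Tan, Bhandari and Chaudhuri [1] studied a simple candidate, the *s-shape*. It is the union of those cells of a lattice that contain an observation. They proved it consistent for continuous densities on regions with negligible boundary. This leaves two questions. For which classes of regions is consistent estimation possible at all? And on which of these classes does an s-shape succeed?

We answer both. Our main result, Theorem 4, gives a necessary and sufficient condition on a class of bounded Borel regions for the existence of an estimator that is consistent under all densities on them. Whenever the condition holds, an s-shape with a suitable data-driven cell size is strongly consistent. Hence no estimator of any kind has this distribution-free property on a class where every s-shape fails.

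### 1.1. Consistent set estimation and existing results

Let $\lambda$ denote volume, in whichever dimension is under discussion. A *region* is a bounded Borel set $\alpha\subset\mathbb R^d$ with $\lambda(\alpha)>0$. Let $D(\alpha)$ be the set of probability densities that vanish almost everywhere (a.e.) outside $\alpha$. Let $D^+(\alpha)$ consist of those that are also positive a.e. on $\alpha$; we call them the *densities on $\alpha$*.

The observations $x_1,x_2,\dots$ are i.i.d. with density $f$, and $P_f$ denotes their law. A set estimator is a sequence of sets $A_n=A_n(x_1,\dots,x_n)$ such that $\{(x_1,\dots,x_n,y):y\in A_n\}$ is Borel.

**Definition 1.** An estimator is *consistent* at $f\in D^+(\alpha)$ in probability, in mean, or strongly, if $\lambda(A_n\Delta\alpha)\to0$ in probability, in mean, or almost surely. A class $\mathcal A$ of regions is *estimable* if one estimator is consistent in probability at every $f\in D^+(\alpha)$, for every $\alpha\in\mathcal A$.

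The main result of [1] (Theorem 4 there) is the following. Its proof uses that the boundary has zero volume, so we list this among the hypotheses.

**Theorem 1** ([1]). *Let $\alpha$ be a finite union of bounded connected regions with $\lambda(\partial\alpha)=0$, and let $f$ be a continuous positive density on $\alpha$. Let $V_n$ be the volume of the smallest axis-parallel box containing the sample. For $0<\delta<1/d$, the s-shape with cell side $n^{-\delta}V_n^{1/d}$ is consistent in mean.*

The union of balls around the observations goes back to Grenander [2] and to Devroye and Wise [3]. The result of [3] implies the following, which is the broadest distribution-free statement for this loss that we know.

**Theorem 2** ([3]). *If $\varepsilon_n\to0$ and $n\varepsilon_n^d\to\infty$, the union of the balls of radius $\varepsilon_n$ centred at $x_1,\dots,x_n$ is consistent in probability for every density on every compact region.*

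Plug-in estimators were studied by Cuevas and Fraiman [4]. Minimax rates under conditions on the boundary or on the density can be found in Korostelev and Tsybakov [5] and in Patschkowski and Rohde [6]. These works do not determine which classes are estimable.

On the negative side, Adams and Nobel [7] showed that the support cannot be estimated from every ergodic process. Cholaquidis, Fraiman and Moreno [8] showed that one cannot decide from a sample whether its reach is zero. Abstract criteria for the existence of consistent estimators and tests are due to Le Cam and Schwartz [9] and to Dembo and Peres [10]. They concern topologies on sets of distributions, whereas our criterion involves only the regions. We borrow the use of Baire's theorem from this line of work.

The closest analogue of our criterion comes from inductive inference. Angluin [11] characterized the countable families of languages that can be identified from positive examples by means of finite *tell-tale* subsets. Her work [12] and that of Kapur and Bilardi [13] treat random examples. Our condition is modelled on hers, and Section 3.4 adapts the locking argument of Blum and Blum [14].

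The continuous problem differs in that the classes may be uncountable and finite sets are null. An estimator may also be defeated by a mixture over many regions when no single region defeats it. Definition 3 and Lemma 3 deal with this. The recent characterization of proper learning from positive examples in [15] concerns a different problem, with uniform sample bounds and with error measured by the sampling distribution.

### 1.2. Organization of the paper

Section 2 defines the estimators and the tell-tale condition. Section 3.1 shows that a data-driven s-shape can reproduce the consistency of any given estimator. Sections 3.2–3.4 prove the main theorem, and Section 3.5 simplifies it for classes containing the compact regions. Section 4 gives examples, finds the exact range of the cell size used in [1], and treats continuous densities. Section 5 is a summary.

## 2. Proposed class of set estimators and the tell-tale condition

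### 2.1. Choice of cell-size

For $j\ge0$, put
$$s_{n,j}=2^jn^{-1/d},\qquad t_j=2^{jd}.$$
Partition $\mathbb R^d$ into half-open cubes of side $s_{n,j}$, with a vertex at the origin. Let $H_{n,j}$ be the union of the cubes that contain one of $x_1,\dots,x_n$. These s-shapes increase with $j$. Fix integers $J_n\ge0$ tending to infinity, as slowly as we please, with $2^{J_n}\le n^{1/d}$.

**Definition 2.** A system of *ceilings* is a family of statistics $B_{n,j}=B_{n,j}(x_1,\dots,x_n)\in[0,\infty]$, non-increasing in $j$. The associated *data-driven s-shape* is $\widehat H_n=H_{n,\hat\jmath_n}$, where
$$\hat\jmath_n=\max\{j\le J_n:\lambda(H_{n,j})\le B_{n,j}\},$$
and $\hat\jmath_n=0$ if there is no such $j$.

Thus the cell side is doubled for as long as the volume of the s-shape stays below the ceiling.

### 2.2. Spanning and the tell-tale condition

The Borel sets of finite volume, modulo null sets, form a complete separable metric space under $\rho(\alpha,\beta)=\lambda(\alpha\Delta\beta)$. For a family $\mathcal B$ of regions, fix a countable $\rho$-dense subfamily $\mathcal B^0$ and put
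$$U_m(\mathcal B)=\bigcup_{\gamma\in\mathcal B^0}\gamma^m\subset(\mathbb R^d)^m,$$
where $\gamma^m$ is the Cartesian power. If $\gamma_i\to\gamma$ in $\rho$, then $\lambda(\gamma_i^m\Delta\gamma^m)\to0$. Therefore $U_m(\mathcal B)$ contains $\gamma^m$ a.e. for every $\gamma\in\mathcal B$. Up to null sets, it does not depend on the choice of $\mathcal B^0$.

**Definition 3.** The family $\mathcal B$ *spans* $\beta$ if $\beta^m\subset U_m(\mathcal B)$ a.e. for every $m\ge1$.

In words, almost every finite sample from $\beta$ could also have come from a member of $\mathcal B$. A family spans each of its members.

**Definition 4.** A class $\mathcal A$ satisfies the *tell-tale condition* if, for every $\varepsilon>0$, it is a countable union of subfamilies $\mathcal B$, each of which has a number $\eta>0$ such that
$$\alpha\in\mathcal B,\quad\beta\in\mathcal A,\quad\mathcal B\text{ spans }\beta,\quad\lambda(\alpha\setminus\beta)<\eta\quad\Longrightarrow\quad\lambda(\beta)\le\lambda(\alpha)+\varepsilon.\tag{1}$$

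So a region of the class that contains nearly all of $\alpha$, and is appreciably larger, must give itself away through a finite sample that fits no member of $\mathcal B$.

Property (1) survives when $\eta$ is decreased or $\mathcal B$ is replaced by a subfamily. By separability, we may therefore split each $\mathcal B$ into countably many parts and assume
$$\eta\le\varepsilon,\qquad\operatorname{diam}_\rho\mathcal B<\eta/2,\qquad\text{all members of }\mathcal B\text{ lie in one ball}.\tag{2}$$

## 3. Consistency of s-shape based set estimators

### 3.1. Reduction to the volume

Throughout this subsection $\alpha$ is any region and $f\in D^+(\alpha)$. We first find the limiting volume of an s-shape at a fixed level $j$.

**Lemma 1.** *For every $j$ and every bounded Borel set $T$, almost surely,*
$$\lambda(T\setminus H_{n,j})\to\int_Te^{-t_jf},\qquad\lambda(H_{n,j})\to\int_\alpha(1-e^{-t_jf})<\lambda(\alpha).$$

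*Proof.* Let $p_n(x)$ be the probability of the cell containing $x$. That cell has volume $t_j/n$, so $np_n(x)\to t_jf(x)$ a.e. by the Lebesgue differentiation theorem. Hence
$$E\lambda(T\setminus H_{n,j})=\int_T(1-p_n)^n\to\int_Te^{-t_jf}.$$
Moving one observation changes $\lambda(T\setminus H_{n,j})$ by at most $t_j/n$. By the bounded differences inequality [16], a deviation of more than $u$ from the mean has probability at most $2\exp(-2nu^2/t_j^2)$. The Borel–Cantelli lemma gives the first limit. For the second, take a bounded $T$ that contains every cube of side at most one meeting $\alpha$. ∎

**Lemma 2.** *Suppose that, almost surely,*
$$\liminf_nB_{n,j}\ge\lambda(\alpha)\ \text{ for every }j,\qquad\inf_j\limsup_nB_{n,j}\le\lambda(\alpha).\tag{3}$$
*Then $\widehat H_n$ is consistent at $f$, strongly and in mean.*

*Proof.* Work on the event of probability one on which (3) holds and Lemma 1 holds for $T=\alpha$ and all $j$. Fix $j$. For large $n$ we have $j\le J_n$ and $\lambda(H_{n,j})<B_{n,j}$, so $\hat\jmath_n\ge j$. Consequently
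$$H_{n,j}\subset\widehat H_n,\qquad\lambda(\widehat H_n)\le B_{n,\hat\jmath_n}\le B_{n,j}.$$
The inclusion gives $\limsup_n\lambda(\alpha\setminus\widehat H_n)\le\int_\alpha e^{-t_jf}$, which tends to zero as $j\to\infty$. The inequality and (3) give $\limsup_n\lambda(\widehat H_n)\le\lambda(\alpha)$. Hence
$$\lambda(\widehat H_n\Delta\alpha)=\lambda(\widehat H_n)-\lambda(\alpha)+2\lambda(\alpha\setminus\widehat H_n)\to0.$$
All cells used have side at most one, so the loss is bounded. It therefore converges in mean as well. ∎

Now let $A_n$ be any set estimator, and put $b=\lfloor\sqrt n\rfloor$. Form $b$ disjoint blocks of $b$ observations. For all $j$, let $B_{n,j}$ be the lower median of the $b$ volumes obtained by applying $A_b$ to the blocks.

Suppose $\lambda(A_n)\to\lambda(\alpha)$ in probability, and fix $u>0$. For large $n$, each of the $b$ volumes is in error by more than $u$ with probability at most $1/4$. By Hoeffding's inequality, the median is in error by more than $u$ with probability at most $e^{-b/8}$. This is summable in $n$, so (3) holds. Since $|\lambda(A_n)-\lambda(\alpha)|\le\lambda(A_n\Delta\alpha)$, we obtain the following theorem.

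**Theorem 3.** *For every set estimator $A_n$ there is a data-driven s-shape with the following property. For every region $\alpha$ and every $f\in D^+(\alpha)$ under which $\lambda(A_n)\to\lambda(\alpha)$ in probability, the s-shape is consistent strongly and in mean. In particular, this holds wherever $A_n$ is consistent in probability.*

### 3.2. Sufficiency of the tell-tale condition

Let $\mathcal A$ satisfy the tell-tale condition. We construct ceilings from the geometry of $\mathcal A$ alone.

For each of $\varepsilon=1,\frac12,\frac13,\dots$ take a cover satisfying (1) and (2). List the non-empty families of all these covers as $\mathcal B_1,\mathcal B_2,\dots$, with their parameters $\varepsilon_k$ and $\eta_k$. Choose $T_k\in\mathcal B_k$ and put $v_k=\lambda(T_k)+\varepsilon_k$.

Call $k$ *admitted at $(n,j)$* if $k\le j$ and

- (a) $x_1,\dots,x_n$ all lie in one member of $\mathcal B_k^0$;
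- (b) $\lambda(T_k\setminus H_{n,j})<\eta_k/2$.

Define
$$B_{n,j}=\min\{v_k:k\text{ is admitted at }(n,j)\},\qquad\min\emptyset=\infty.\tag{4}$$
These statistics are non-increasing in $j$. We verify (3) for $\alpha\in\mathcal A$ and $f\in D^+(\alpha)$.

If $\mathcal B_k$ spans $\alpha$, then almost surely (a) holds for all $n$. If it does not, then $\alpha^m\setminus U_m(\mathcal B_k)$ has positive volume for some $m$. It also has positive probability, because $f>0$ a.e. on $\alpha$. Almost surely, one of the successive blocks of $m$ observations falls in this set, and (a) fails from then on.

Fix $j$. Almost surely, every $k$ that is admitted at $(n,j)$ for infinitely many $n$ therefore has two properties. The family $\mathcal B_k$ spans $\alpha$, and, by (b) and Lemma 1,
$$\lambda(T_k\setminus\alpha)\le\int_{T_k}e^{-t_jf}\le\eta_k/2.$$
Applying (1) to the pair $T_k,\alpha$ gives $\lambda(\alpha)\le v_k$. Only finitely many $k$ occur in (4), so the first half of (3) follows.

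For the second half, fix $i$ and choose $k$ with $\alpha\in\mathcal B_k$ and $\varepsilon_k=1/i$. Then (a) holds almost surely for all $n$. By (2), $\rho(T_k,\alpha)<\eta_k/2$, so $v_k\le\lambda(\alpha)+2/i$. Moreover,
$$\lim_{j\to\infty}\int_{T_k}e^{-t_jf}=\lambda(T_k\setminus\alpha)<\eta_k/2.$$
By Lemma 1, there is a $j\ge k$ for which (b) holds almost surely for all large $n$. For this $j$ we get $\limsup_nB_{n,j}\le\lambda(\alpha)+2/i$.

Thus (3) holds. By Lemma 2, the s-shape with ceilings (4) is consistent, strongly and in mean, for every density on every member of $\mathcal A$.

### 3.3. Imitating a spanned region

The converse rests on the next lemma. It says that, as far as any one event is concerned, a density on a spanned region can be imitated by a density carried by a member of the spanning family. The change needed in $L^1$ is at most twice the mass lying outside that member.

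**Lemma 3.** *Let $\mathcal B$ span the region $\beta$, and let $f\in D(\beta)$. For every $n$, every Borel set $E\subset(\mathbb R^d)^n$ and every $\tau>0$, there are $\gamma\in\mathcal B$ and $h\in D(\gamma)$ such that*
$$\|h-f\|_1\le2\int_{\gamma^c}f,\qquad P_h(E)\le P_f(E)+\tau.$$

*Proof.* Let $\mu$ be the measure with density $f$. Fix $\kappa>0$ and an integer $m$. Choose a finite Borel partition $\mathcal P$ of $\mathbb R^d$, and a union $E'$ of $n$-fold products of its parts, such that $\mu^n(E\Delta E')<\kappa$. Below, $C$ ranges over the parts with $\mu(C)>0$.

Draw independent auxiliary points $Y_{C,i}$, $1\le i\le m$, with $Y_{C,i}$ distributed as $\mu(\cdot\mid C)$. Their joint law is absolutely continuous and is carried by a power of $\beta$. Since $\mathcal B$ spans $\beta$, almost surely they all lie in one member of $\mathcal B^0$. Hence there are finitely many $\gamma_1,\dots,\gamma_L\in\mathcal B^0$ such that the event
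$$G=\{\text{some }\gamma_l\text{ contains all the }Y_{C,i}\}$$
has probability at least $1/2$.

Let $R(y)$ be the part containing $y$ of the finite partition generated by $\mathcal P,\gamma_1,\dots,\gamma_L$. Almost surely each $R(Y_{C,i})$ has positive $\mu$-measure. Define the random probability measures
$$\nu_C=\frac1m\sum_{i=1}^m\mu(\cdot\mid R(Y_{C,i})),\qquad\nu=\sum_C\mu(C)\nu_C.$$
We claim that, for every Borel set $F\subset(\mathbb R^d)^n$,
$$\mathbb E\,(\mu+\nu)^n(F)\le2^n\big(\mu^n(F)+n^2/m\big).\tag{5}$$

Given the auxiliary points, a draw from $(\mu+\nu)/2$ can be made as follows. Choose independently a fair coin, a part $C$ with probability $\mu(C)$, and a uniform index $i\le m$. On heads, draw from $\mu$. On tails, draw from $\mu(\cdot\mid R(Y_{C,i}))$.

In $n$ such draws, the indices are distinct with probability at least $1-n^2/m$. When they are distinct, the auxiliary points used are independent. Also, the average of $\mu(\cdot\mid R(Y_{C,i}))$ over $Y_{C,i}$ is $\mu(\cdot\mid C)$. So, conditionally on distinct indices and after averaging over the auxiliary points, the $n$ draws are i.i.d. with law $\mu$. This proves (5).

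Apply (5) with $F=E\setminus E'$. Since $G$ has probability at least $1/2$, there is an outcome in $G$ for which
$$(\mu+\nu)^n(E\setminus E')\le2^{n+1}(\kappa+n^2/m).$$
Fix this outcome, and let $\gamma$ be a $\gamma_l$ containing all the auxiliary points. Each $\nu_C$ is then carried by $C\cap\gamma$. Put
$$\mu'=\mu|_\gamma+\sum_C\mu(C\setminus\gamma)\nu_C.$$
This is a probability measure with a density $h\in D(\gamma)$, and $\|h-f\|_1\le2\mu(\gamma^c)$. It agrees with $\mu$ on the parts of $\mathcal P$, so $P_h(E')=P_f(E')$. It also satisfies $\mu'\le\mu+\nu$. Therefore
$$P_h(E)\le P_h(E')+P_h(E\setminus E')\le P_f(E)+\kappa+2^{n+1}(\kappa+n^2/m).$$
Taking $\kappa$ small and $m$ large completes the proof. ∎

### 3.4. Necessity of the tell-tale condition

Suppose $A_n$ is consistent in probability for every density on every member of $\mathcal A$. Fix $\varepsilon>0$, and fix a countable set of bounded densities that is $L^1$-dense among all densities. For rational $q$, put
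$$p_{n,q}(h)=P_h\big(\lambda(A_n)\le q\big).$$
This is continuous in $h$, because $|p_{n,q}(h)-p_{n,q}(h')|\le n\|h-h'\|_1$.

Let $\alpha\in\mathcal A$. The space $D(\alpha)$ is complete in $L^1$, and $D^+(\alpha)$ is a dense $G_\delta$ subset of it. It is dense because any density can be mixed with the uniform one. It is a $G_\delta$ because $\lambda\{h>0\}=\sup_k\int\min(kh,1)$ is lower semicontinuous in $h$.

Choose a rational $q$ with $\lambda(\alpha)<q<\lambda(\alpha)+\varepsilon$. By consistency, the closed sets
$$K_N=\{h\in D(\alpha):p_{n,q}(h)\ge\tfrac12\text{ for all }n\ge N\}$$
cover $D^+(\alpha)$. By Baire's theorem, some $K_N$ contains a ball of $D(\alpha)$. Write its radius as $11r$, with $r>0$ rational. Choose $\varphi$ in the fixed countable set at distance less than $r$ from its centre. Then
$$\int_{\alpha^c}\varphi<r,\tag{6}$$
$$h\in D(\alpha),\quad\|h-\varphi\|_1<10r,\quad n\ge N\quad\Longrightarrow\quad p_{n,q}(h)\ge\tfrac12.\tag{7}$$

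Attach the label $(q,N,r,\varphi)$ to $\alpha$. There are only countably many labels. Let $\mathcal B$ consist of all members of $\mathcal A$ with one given label. We show that (1) holds with $\eta=r/\|\varphi\|_\infty$.

Let $\alpha\in\mathcal B$, and let $\beta\in\mathcal A$ be spanned by $\mathcal B$, with $\lambda(\alpha\setminus\beta)<\eta$. By (6), $\int_{\beta^c}\varphi<2r$. Moving this mass into $\beta$, and using that $D^+(\beta)$ is dense in $D(\beta)$, we find $f\in D^+(\beta)$ with $\|f-\varphi\|_1<4r$. Every $\gamma\in\mathcal B$ satisfies (6), so
$$\int_{\gamma^c}f\le\int_{\gamma^c}\varphi+\tfrac12\|f-\varphi\|_1<3r.$$

Fix $n\ge N$ and $\tau>0$, and apply Lemma 3 to the event $\{\lambda(A_n)\le q\}$. It gives $\gamma\in\mathcal B$ and $h\in D(\gamma)$ with
$$\|h-\varphi\|_1<6r+4r=10r,\qquad p_{n,q}(h)\le p_{n,q}(f)+\tau.$$
By (7), applied to $\gamma$, we have $p_{n,q}(h)\ge1/2$. As $\tau$ is arbitrary, $p_{n,q}(f)\ge1/2$ for all $n\ge N$.

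Under $f$, however, $\lambda(A_n)\to\lambda(\beta)$ in probability. Hence $\lambda(\beta)\le q<\lambda(\alpha)+\varepsilon$, which is (1). Together with Section 3.2, this proves our main result.

**Theorem 4.** *Let $d\ge1$, and let $\mathcal A$ be any class of bounded Borel subsets of $\mathbb R^d$ of positive volume. The following are equivalent.*

1. *Some set estimator is consistent in probability for every density on every member of $\mathcal A$.*
2. *The class $\mathcal A$ satisfies the tell-tale condition.*
3. *Some data-driven s-shape is consistent, strongly and in mean, for every density on every member of $\mathcal A$.*

*When they hold, the ceilings (4) give such an s-shape.*

### 3.5. Classes containing the compact regions

We now ask how far the class in Theorem 2 can be enlarged.

**Definition 5.** A countable family $\mathcal C$ of Borel sets is an *outer base* for $\mathcal A$ if, for every $\alpha\in\mathcal A$ and $\varepsilon>0$, some $C\in\mathcal C$ contains $\alpha$ a.e. and has $\lambda(C\setminus\alpha)<\varepsilon$.

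An outer base implies the tell-tale condition. Indeed, group together the regions $\alpha$ that are approximated within $\varepsilon$ by the same $C$. Any $\beta$ spanned by such a group lies a.e. in $C$, so (1) holds.

For the converse, suppose that $\mathcal A$ is estimable and contains all compact regions. Fix $\varepsilon$, a non-empty family $\mathcal B$ satisfying (1) and (2), and $T\in\mathcal B$. The main step is the following.

**Lemma 4.** *Every non-empty $\mathcal B'\subset\mathcal B$ has a non-empty relatively $\rho$-open part $\mathcal N$ with $\lambda(U_1(\mathcal N))<\lambda(T)+2\varepsilon$.*

*Proof.* Let $X$ be the $\rho$-closure of $\mathcal B'$, which is a complete metric space. For $\xi\in X$ and $r>0$, put
$$\mathcal N(\xi,r)=\{\gamma\in\mathcal B':\rho(\gamma,\xi)<r\},\qquad W(\xi,r)=U_1(\mathcal N(\xi,r)),$$
$$W(\xi)=\bigcap_{i\ge1}W(\xi,1/i),\qquad w(\xi)=\lambda(W(\xi)).$$
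All these sets lie in one ball, by (2). We have $\xi\subset W(\xi)$ a.e., and $\lambda(W(\xi,r))$ decreases to $w(\xi)$ as $r\to0$.

If $\rho(\xi',\xi)<r$, then $W(\xi')\subset W(\xi,r)$ a.e. Thus $w$ is upper semicontinuous. By Baire's theorem it has a point of continuity $\xi_0$. Write $W=W(\xi_0)$. It suffices to prove
$$\lambda(W)\le\lambda(T)+\varepsilon,\tag{8}$$
for then $\mathcal N(\xi_0,r)$ has the required property when $r$ is small. We may assume $\lambda(W)>0$.

We first show that $\mathcal B$ spans $W$. Let $0<\tau<\lambda(W)$. By continuity at $\xi_0$, we can choose $r$ so that every $\gamma\in\mathcal N=\mathcal N(\xi_0,r)$ satisfies
$$\lambda(W\setminus W(\gamma))\le\lambda(W(\xi_0,r))-w(\gamma)<\tau.\tag{9}$$

Fix $\gamma\in\mathcal N^0$. For large $i$, the family $\mathcal N(\gamma,1/i)$ is an open part of $\mathcal N$, so the members of $\mathcal N^0$ belonging to it are dense in it. Hence almost every $y\in W(\gamma)$ belongs to each set of some sequence $\gamma_i\in\mathcal N^0$ with $\gamma_i\to\gamma$. The section of $U_{m+1}(\mathcal N)$ at last coordinate $y$ contains every $\gamma_i^m$, and so contains $\gamma^m$ a.e. By Fubini's theorem,
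$$\gamma^m\times W(\gamma)\subset U_{m+1}(\mathcal N)\quad\text{a.e.}$$

Since $\mathcal N^0$ is countable, this inclusion and (9) give
$$\lambda\big(U_{m+1}(\mathcal N)\cap W^{m+1}\big)\ge(\lambda(W)-\tau)\,\lambda\big(U_m(\mathcal N)\cap W^m\big).$$
Also $W\subset U_1(\mathcal N)$ a.e., and $U_m(\mathcal N)\subset U_m(\mathcal B)$ a.e. By induction,
$$\lambda(U_m(\mathcal B)\cap W^m)\ge(\lambda(W)-\tau)^m.$$
Letting $\tau\to0$ shows that $\mathcal B$ spans $W$.

Now let $\beta\subset W$ be a compact region with $\lambda(W\setminus\beta)<\eta/2$. It belongs to $\mathcal A$ and is spanned by $\mathcal B$. Moreover,
$$\lambda(T\setminus\beta)\le\rho(T,\xi_0)+\lambda(W\setminus\beta)<\eta.$$
By (1), $\lambda(\beta)\le\lambda(T)+\varepsilon$. Inner regularity of $\lambda$ gives (8). ∎

Call a subfamily of $\mathcal B$ *small* if there are countably many Borel sets of volume less than $\lambda(T)+2\varepsilon$ such that each member lies a.e. in one of them. Let $\mathcal B_*$ be the union of all small relatively open parts of $\mathcal B$. By the Lindelöf property, $\mathcal B_*$ is small.

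If $\mathcal B\setminus\mathcal B_*$ were non-empty, Lemma 4 would give an open set $O$ that meets it in a non-empty small family. Then $O\cap\mathcal B$ would be small, and hence contained in $\mathcal B_*$. This is a contradiction, so $\mathcal B$ is small.

By (2), each $\alpha\in\mathcal B$ therefore lies a.e. in one of countably many sets $C$, with $\lambda(C\setminus\alpha)<3\varepsilon$. Collecting these sets over all the families $\mathcal B$ and over $\varepsilon=1,\frac12,\dots$ gives an outer base.

An outer base can in turn be expressed through compact sets. List its members, together with all half-open dyadic cubes, as $C_1,C_2,\dots$. The function $Z=\sum_l3^{-l}1_{C_l}$ is Borel and injective. Partition $\mathbb R^d$ into unit lattice cubes $Q_0,Q_1,\dots$, and put
$$F_i(z)=\lambda(Q_i\cap\{Z\le z\}),\qquad\Phi(x)=i+F_i(Z(x))\quad(x\in Q_i).$$
Each $F_i$ is continuous. Hence $\Phi$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $[0,\infty)$.

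The set $Q_i\cap\{a\le Z\le b\}$ is contained in $\Phi^{-1}[i+F_i(a),\,i+F_i(b)]$ and has the same volume. By the ternary expansion, $C_l$ is the preimage under $Z$ of a finite union of closed intervals. So $C_l\cap Q_i$ is a.e. the preimage under $\Phi$ of a compact set. Each $\alpha\in\mathcal A$ is a.e. an intersection of sets $C_l$, and it meets only finitely many $Q_i$. It follows that $\alpha=\Phi^{-1}(K)$ a.e. for some compact $K$.

Conversely, given such a map, the preimages of finite unions of rational intervals form an outer base. This gives the following theorem.

**Theorem 5.** *Let $\mathcal A$ be a class of regions containing all compact regions. The following are equivalent.*

1. *The class $\mathcal A$ is estimable.*
2. *The class $\mathcal A$ has an outer base.*
3. *There is a measure-preserving Borel map $\Phi:\mathbb R^d\to[0,\infty)$ such that every $\alpha\in\mathcal A$ equals $\Phi^{-1}(K_\alpha)$ a.e. for some compact set $K_\alpha$.*

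*The equivalence of 2 and 3, and the implication from 2 to 1, hold for every class of regions.*

## 4. Examples and limitations

### 4.1. Some estimable classes

*Compact regions and regions with null boundary.* Finite unions of closed dyadic cubes form an outer base. Theorem 4 thus gives one strongly consistent s-shape for all the regions and densities of Theorems 1 and 2.

*Regions with no topological regularity.* Classes with an outer base are closed under countable unions. So any countable family of regions may be added to the compact ones. So may any countable union of Vapnik–Chervonenkis classes of regions. To see this, recall a theorem of Adams and Nobel [17]. For a VC class in a probability space and $\varepsilon>0$, there is a finite partition such that, for each member of the class, the parts meeting both that member and its complement in positive measure have total measure at most $\varepsilon$. Apply this on balls of integer radius, with $\varepsilon=1/i$. The unions of parts form an outer base.

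*Regions of a given volume.* The class $\mathcal A_v$ of all regions of volume $v$ satisfies (1) trivially. The constant ceilings $B_{n,j}=v$ give a consistent s-shape.

This class has no outer base. Indeed, let $C_1,C_2,\dots$ have volume less than $2v$, and fix a ball of volume $3v$. Inside the ball, choose for each $k$ a set disjoint from $C_k$ with volume $v2^{-k}$. Enlarge their union within the ball to volume $v$. The resulting region lies a.e. in no $C_k$.

By Theorem 5, the union of $\mathcal A_v$ with the compact regions is not estimable, although each of the two classes is. Hence there is no largest estimable class, and the dependence of the ceilings on the class in Theorem 4 cannot be removed.

### 4.2. Role of the fixed exponent $\delta$

Let $H_n$ be the s-shape of Theorem 1, with side $s_n=n^{-\delta}V_n^{1/d}$ and $0<\delta<1/d$. The lattice may be placed by any measurable rule. We find the regions on which $H_n$ is consistent for all densities.

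Let $S$ be the topological support of the restriction of $\lambda$ to $\alpha$. It is compact and contains $\alpha$ a.e. The region $\alpha$ equals a compact set a.e. exactly when $\lambda(S\setminus\alpha)=0$.

The volumes $V_n$ are bounded and increase almost surely to a positive limit. The observations lie in $S$, and $s_n\to0$ uniformly. Hence $E\lambda(H_n\setminus S)\to0$.

Put $\sigma_n=n^{-1/d}\log n$. Almost surely $s_n\ge2\sigma_n$ for large $n$. Let $\Gamma_n(x)$ consist of the cells of the origin-based lattice of side $\sigma_n$ that lie within sup-distance $2\sigma_n$ of $x$. There are at most $5^d$ of them. Every axis-parallel half-open cube of side at least $2\sigma_n$ that contains $x$ contains one of them. Thus $x\in H_n$ whenever $s_n\ge2\sigma_n$ and all cells of $\Gamma_n(x)$ are occupied.

At a Lebesgue point with $f(x)>0$, each cell of $\Gamma_n(x)$ has probability $(f(x)+o(1))\sigma_n^d$. So $P_f(x\in H_n)\to1$, and $E\lambda(\alpha\setminus H_n)\to0$. This proves consistency in mean when $\lambda(S\setminus\alpha)=0$.

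Suppose instead that $\lambda(S\setminus\alpha)>0$. Choose increasing $n_k$ with $n_k\sigma_{n_k}^d\ge4^k$. At most $c\,\sigma_{n_k}^{-d}$ cells of side $\sigma_{n_k}$ meet $\alpha$ in positive volume, where $c$ depends only on $\alpha$. Let the density $h_k$ give these cells equal masses, spread uniformly over their intersections with $\alpha$. Put $f=\sum_{k\ge1}2^{-k}h_k\in D^+(\alpha)$. Each of these cells is empty after $n_k$ observations with probability at most $\exp(-2^k/c)$.

Let $x$ be a density point of $S$. For large $k$, the interior of every cell in $\Gamma_{n_k}(x)$ meets $S$, so the cell meets $\alpha$ in positive volume. Hence $P_f(x\in H_{n_k})\to1$. It follows that $\lambda(H_{n_k}\Delta\alpha)$ converges in mean to $\lambda(S\setminus\alpha)>0$.

**Theorem 6.** *For $0<\delta<1/d$, the s-shape with side $n^{-\delta}V_n^{1/d}$ is consistent for every density on a region $\alpha$ if and only if $\alpha$ equals a compact set a.e. This holds both for consistency in probability and for consistency in mean.*

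The positive half is the lattice form of Theorem 2. The negative half shows that the data-driven cell size of Theorem 4 reaches strictly further than the rule of [1].

### 4.3. Continuous densities on connected regions

Theorem 1 assumes continuity of the density and connectedness of the pieces. We show that, for $d\ge2$, these two assumptions cannot replace the condition on the boundary, whatever estimator is used.

Let $Q=(0,1)^d$ and $0<\varepsilon<1$. Suppose $A_n$ is consistent in probability for all continuous densities on $\mathbb R^d$ whose positivity set is $Q$. Fix one such density $u$.

For $k\ge1$, choose a continuous, non-negative, $\mathbb Z^d$-periodic function $w_k$ of mean one. Let it be positive exactly where some coordinate is at distance less than $\varepsilon2^{-k}/(2d)$ from an integer. For integers $m\ge1$, put $u_{k,m}(x)=u(x)w_k(mx)$. Its positivity set is a union of open slabs of $Q$, of total volume at most $\varepsilon2^{-k}$.

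As $m\to\infty$, the functions $u_{k,m}$ remain bounded and converge weak* in $L^\infty(Q)$ to $u$. Bounded weak* convergence passes to $n$-fold tensor products, as one sees by testing first on product sets.

Write $\bar F=F/\int F$. We construct $F_k=F_{k-1}+\theta_ku_{k,m_k}$, starting from $F_0=0$, together with increasing sample sizes $n_k$. At step $k$, make three choices in turn.

1. Take $\theta_1=1$. For $k\ge2$, take $\theta_k>0$ with $\theta_k\|u\|_\infty\|w_k\|_\infty\le2^{-k}n_{k-1}^{-1}\int F_1$.
2. The normalization of $F_{k-1}+\theta_ku$ is a continuous density with positivity set $Q$. Choose $n_k$ so large that, under this density, the event $E_k=\{\lambda(Q\setminus A_{n_k})<1/k\}$ has probability greater than $1-2^{-k}$.
3. By weak* convergence, choose $m_k$ so large that also $P_{\bar F_k}(E_k)>1-2^{-k}$.

The functions $F_k$ converge uniformly to a continuous function $F$. Put $f=\bar F$. By the first choice,
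$$\|f-\bar F_k\|_1\le\frac{2\|F-F_k\|_1}{\int F_k}\le\frac{2^{1-k}}{n_k}.$$
Therefore $P_f(E_k)\ge1-3\cdot2^{-k}$.

The set $\alpha=\{f>0\}$ is open and has volume at most $\varepsilon$. It is a union of slabs in all coordinate directions. Any two slabs perpendicular to different axes intersect, so $\alpha$ is connected when $d\ge2$. On $E_k$ we have $\lambda(A_{n_k}\Delta\alpha)\ge1-\varepsilon-1/k$. We have proved the following.

**Theorem 7.** *Let $d\ge2$ and $0<\varepsilon<1$. Suppose an estimator $A_n$ is consistent in probability for all continuous densities on $\mathbb R^d$ with positivity set $(0,1)^d$. Then there is a continuous density $f$ on $\mathbb R^d$, whose positivity set $\alpha\subset(0,1)^d$ is open, connected and of volume at most $\varepsilon$, such that*
$$\limsup_n\lambda(A_n\Delta\alpha)\ge1-\varepsilon\qquad P_f\text{-almost surely}.$$

The almost sure statement follows from the bound on $P_f(E_k)$ and the Borel–Cantelli lemma.

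## 5. Summary and discussion

The tell-tale condition describes exactly the classes of bounded regions that can be estimated in volume under all densities. On every such class an s-shape is strongly consistent, provided its cell size is selected by a suitable ceiling on its volume. Among classes that contain the compact regions, the estimable ones are those with an outer base.

The results concern consistency only, and we give no rates. The nested s-shapes need just $J_n+1$ passes through the data. The ceilings (4), however, use a description of the class and need not be efficiently computable.

The necessity half of Theorem 4 uses consistency for all densities on each region, including unbounded ones. For a restricted family of densities, Theorem 3 still shows that an s-shape succeeds whenever any estimator does. We have not derived a geometric criterion for such families, nor have we treated samples contaminated by noise.
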